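# A Two-Thirds Law for Adaptive Location Estimation under Logarithmically Divergent Fisher Information

Claude

*Autonomous unpublished manuscript*

**Summary.** For a symmetric density $f$ put $I_f(t)=4t^{-2}\int(\sqrt{f(x+t)}-\sqrt{f(x)})^2dx$. The location family of $f$ is locally asymptotically normal exactly when $I_f$ varies slowly at zero, whether or not its limit, the Fisher information, is finite. We ask how much of the resulting information bound can be attained when $f$ is unknown. Assume that $I_f(t^c)/I_f(t)\to c^\gamma$ for all $c>0$, as happens when $I_f(t)\sim C(\log 1/t)^\gamma$. From an estimator of the score function with data-dependent windows we construct one location estimator whose asymptotic efficiency is at least
$$\big(2/(2+D)\big)^{\gamma},$$
where $D<\infty$ measures the number of steps needed to approximate the score function. For each $0<D<\infty$, no estimator guarantees more. Under the same assumption, the best efficiency that can be guaranteed is exactly $(2/3)^\gamma$ for unimodal densities and $(2r/(3r+2))^\gamma$ for densities with a finite $r$-th moment, while our estimator is fully efficient at piecewise log-concave densities.

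## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is symmetric about zero and both $f$ and $\theta$ are unknown. If $f$ is smooth and has quantile function $Q$, its score function (up to sign) and its Fisher information are
$$J(y)=\frac{f'(Q(y))}{f(Q(y))},\qquad I(f)=\int_0^1J^2(y)\,dy. \tag{1.1}$$
When $I(f)<\infty$, one can estimate $J$ well enough to do asymptotically as well as if $f$ were known (cf. Hájek and Šidák, 1967; Beran, 1974; Stone, 1975).

Csörgő and Révész (1986) estimate $J$ from windows of $n^\alpha$ neighbouring observations. Their error bound $n^{1-3\alpha/2}(\log n)^{1/2}$ tends to zero only if $\alpha>2/3$, that is, for windows wider than $n^{-1/3}$. The likelihood, on the other hand, responds to shifts of about $n^{-1/2}$. If $I(f)<\infty$, the scales between these two carry a vanishing share of the information, and the gap is harmless. But asymptotic normality does not require $I(f)<\infty$. The triangular density, with its rate $(n\log n)^{-1/2}$, is the standard example (cf. Woodroofe, 1972; Ibragimov and Has'minskii, 1981). We ask whether adaptation is possible in every asymptotically normal location family. It is not, and the barrier at $n^{-1/3}$ determines the loss.

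Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and let
$$H(t)=\|\sqrt{f(\cdot+t)}-\sqrt f\|,\qquad I_f(t)=4H^2(t)/t^2. \tag{1.2}$$
By Plancherel's theorem, $I_f(t)\to I(f)\in(0,\infty]$ as $t\downarrow0$. We use two conditions:

(a) $I_f(ct)/I_f(t)\to1$ as $t\downarrow0$, for every $c>0$;

(b$_\gamma$) $I_f(t^c)/I_f(t)\to c^\gamma$ as $t\downarrow0$, for every $c>0$, where $\gamma\ge0$.

Condition (a) is equivalent to local asymptotic normality (Lemma 2.1). It follows from (b$_\gamma$) by the uniform convergence theorem for regularly varying functions. Finite information gives $\gamma=0$, and the triangular density has $\gamma=1$.

Under (a), the information bound for known $f$ is the law $N(0,t_n^2)$, where $t_n=n^{-1/2+o(1)}$ is the smallest root of
$$n\,t^2I_f(t)=1. \tag{1.3}$$
We define the *efficiency* $e(T;f,\theta)$ of a sequence of estimators $T=(T_n)$ as the supremum of those $e\ge0$ for which
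$$\liminf_{n\to\infty}P_{f,\theta}\{|T_n-\theta|\le zt_n\}\ge2\Phi(z\sqrt e)-1\quad\text{for all }z>0. \tag{1.4}$$
Thus the efficiency is $e$ if $(T_n-\theta)/t_n$ tends in law to $N(0,1/e)$.

Let $Y$ have the logistic density $K(y)=1/(4\cosh^2(y/2))$. Let $f_\tau$ be the convolution of $f$ with the law of $\tau Y$, and let $J_\tau$ be the function (1.1) of $f_\tau$. Denote by $m(\tau,\eta)$ the least number of steps of a step function $\varphi$ satisfying $\int_0^1(\varphi-J_\tau)^2\le\eta\int_0^1J_\tau^2$. We call
$$D(f)=\sup_{\eta>0}\ \limsup_{\tau\downarrow0}\frac{\log m(\tau,\eta)}{\log(1/\tau)} \tag{1.5}$$
the *score dimension* of $f$.

We construct a translation equivariant estimator $\hat\theta$, using no knowledge of $f$, $\gamma$ or $D(f)$, such that
$$e(\hat\theta;f,\theta)\ge\Big(\frac2{2+D(f)}\Big)^\gamma \tag{1.6}$$
whenever (b$_\gamma$) holds and $D(f)<\infty$. We then show that this constant is best possible at every positive dimension. In particular, if $f$ ranges over the symmetric unimodal densities satisfying (b$_1$), then
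$$\sup_T\ \inf_{f,\theta}\ e(T;f,\theta)=\frac23. \tag{1.7}$$
The unfavourable densities do not depend on $n$. For unimodal densities we also find exactly how slowly the information must diverge for full adaptation to remain possible (Consequence 5.3).

When $I(f)=\infty$, Stone's theorem gives only an error of $o_P(n^{-1/2})$. Gupta, Lee and Price (2023) attain the Fisher information of $f$ smoothed at a radius of order $n^{-1/13}$ or more. Compton and Valiant (2025) attain the known-density rate up to logarithmic factors for symmetric log-concave mixtures. They rule this out for unimodal densities, using examples that change with $n$. Wang and Gao (2026) attain the rate up to a constant factor for symmetric unimodal densities with monotone hazard rate. These results do not determine the efficiencies considered here.

## 2. Preliminaries on the Information at a Given Resolution

Put $g=\sqrt f$. For $\tau>0$ write $H=H(\tau)$ and
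$$g_y=g(\cdot+\tau y),\qquad d=g_1-g,\qquad r_y=g_y-g-yd.$$
The letter $C$ denotes constants that may depend on $f$. The family is called locally asymptotically normal (LAN) if there are numbers $c_n\to0$, $c_n>0$, and statistics $Z_n$ such that, under $f$, $Z_n$ tends in law to $N(0,1)$ and
$$\sum_{i=1}^n\log\frac{f(X_i-yc_n)}{f(X_i)}=yZ_n-\frac{y^2}2+o_P(1)\quad\text{for every }y.$$
The first lemma is of a familiar type in Le Cam's theory. We prove it in the form needed below.

**Lemma 2.1.** *Under (a), as $\tau\downarrow0$,*
$$\|r_y\|=o(H)\ \text{ for each }y,\qquad \|r_y\|\le C(1+|y|)H\ \text{ for all }y, \tag{2.1}$$
$$\int d^2\,1\{|d|>\varepsilon g\}=o(H^2)\quad\text{for each }\varepsilon>0. \tag{2.2}$$
*Moreover, (a) holds if and only if the family is LAN, and one may then take $c_n=t_n$.*

*Proof.* By (a), $\|g_y-g\|^2=(y^2+o(1))H^2$ and
$$2\langle g_y-g,d\rangle=H^2(|y|\tau)+H^2(\tau)-H^2(|y-1|\tau)=(2y+o(1))H^2.$$
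This gives the first part of (2.1). The second follows from the subadditivity of $H(\cdot)$ and the uniformity of (a) on $1\le c\le2$.

Since $g_{\pm M}\ge0$, we have $M|d|\le g+|r_M|+|r_{-M}|$. Take $M=2/\varepsilon$. On $\{|d|>\varepsilon g\}$ we get $M|d|/2\le|r_M|+|r_{-M}|$, which proves (2.2).

Now let $\tau=t_n$, so that $nH^2=1/4$, and put $W_i=(g_y/g-1)(X_i)$. By (2.1) and (2.2),
$$nEW_1\to-y^2/8,\qquad nEW_1^2\to y^2/4,$$
and the $W_i$ satisfy Lindeberg's condition. Hence
$$2\sum\log(1+W_i)=2\sum(W_i-EW_i)-y^2/2+o_P(1).$$
By (2.1), the centred sum equals $y$ times its value at $y=1$, up to $o_P(1)$. This is LAN.

Conversely, assume LAN. Square roots of likelihood ratios are uniformly integrable, so $(1-H^2(yc_n)/2)^n\to e^{-y^2/8}$. Thus $nH^2(yc_n)\to y^2/4$. Since $\exp(-nH^2(yc_n))$ is a characteristic function of $y$, the convergence is locally uniform. Applying it to the ratio of the smaller of $c_n,c_{n+1}$ to the larger gives $c_{n+1}/c_n\to1$. For $t\downarrow0$ we can therefore choose $n=n(t)\to\infty$ with $t/c_n\to1$, and (a) follows. ∎

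The logistic density satisfies $-K'/K=\tanh(y/2)$ and $|K''|\le K$. With $\ell_\tau=f_\tau'/f_\tau$ we therefore have
$$|\ell_\tau|\le1/\tau,\qquad f_\tau(x+s)\le e^{|s|/\tau}f_\tau(x). \tag{2.3}$$
The same bounds hold for the convolution of any distribution with the law of $\tau Y$.

**Lemma 2.2.** *Under (a), $I(f_\tau)\sim I_f(\tau)$ and*
$$\int (f_\tau'')^2/f_\tau+\int(\ell_\tau')^2f_\tau=O(\tau^{-2}I_f(\tau)). \tag{2.4}$$
*Furthermore, uniformly in functions with $|\varphi|\le C/\tau$,*
$$\|(\varphi-\ell_\tau)\sqrt{f_\tau}\|\le\|\varphi g-2d/\tau\|+o(I_f(\tau)^{1/2}). \tag{2.5}$$

*Proof.* Expectations below are over $Y$. Put $q=\sqrt{f_\tau}=(Eg_Y^2)^{1/2}$ and $\sigma^2=EY^2$. By (2.1) and dominated convergence, $E\|r_Y\|^2=o(H^2)$. Pointwise,
$$|q-(g^2+\sigma^2d^2)^{1/2}|\le(Er_Y^2)^{1/2},\qquad 0\le(g^2+\sigma^2d^2)^{1/2}-g\le\sigma|d|\min(1,\sigma|d|/g).$$
So (2.2) yields
$$\|q-g\|=o(H). \tag{2.6}$$

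Let $U=\tanh(Y/2)$, so that $|U|\le1$ and $EYU=1$. Then
$$\tau f_\tau'=E(g_Y^2U)=\tfrac12E\{(g_Y-g_{-Y})(2q+e_Y)U\},$$
where $e_Y=2(g-q)+r_Y+r_{-Y}$. Since $E(g_Y-g_{-Y})^2\le4q^2$, it follows that
$$|\tau\ell_\tau q-2d|\le2(Er_Y^2)^{1/2}+(Ee_Y^2)^{1/2}.$$
Thus $\|\ell_\tau q-2d/\tau\|=o(H/\tau)$. This proves $I(f_\tau)\sim I_f(\tau)$ and, together with (2.6), also (2.5).

Finally, $\tau^2f_\tau''=E\{(g_Y^2-q^2)(K''/K)(Y)\}$. Therefore $\tau^2|f_\tau''|/q\le2(E(g_Y-q)^2)^{1/2}$, and the right side has norm $O(H)$. Now (2.4) follows from $\ell_\tau'=f_\tau''/f_\tau-\ell_\tau^2$ and (2.3). ∎

We call $f$ *piecewise log-concave* if the line splits into finitely many intervals, in the interior of each of which $f$ is either zero, or positive and log-concave.

**Lemma 2.3.** *Assume (a).*

(i) *If $f$ has a finite absolute moment of order $r>0$, then $D(f)\le1+2/r$.*

(ii) *If $f$ is unimodal, then $D(f)\le1$.*

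(iii) *If $I(f)<\infty$, or if $f$ is piecewise log-concave, then $D(f)=0$.*

*Proof.* By the quantile transformation, we have to approximate $\ell_\tau$ in $L^2(f_\tau)$. Divide the line into cells of length $\delta\tau$, $\delta\le1$, and let $\bar\ell$ equal the Lebesgue mean of $\ell_\tau$ on each cell. Poincaré's inequality, (2.3) and (2.4) give
$$\int(\ell_\tau-\bar\ell)^2f_\tau\le C\delta^2I_f(\tau).$$

(i) Set $\bar\ell$ to zero on the cells not meeting $[-R,R]$, where $R=\tau^{-2/r}\log(1/\tau)$. The additional squared error is at most $C\tau^{-2}R^{-r}=o(1)$, and $O(R/\tau)$ steps remain.

(ii) The density $f_\tau$ is symmetric and unimodal. Choose $R$ with $f_\tau(R)=\tau^2$. Then
$$\int_{|x|>R}\ell_\tau^2f_\tau\le\tau^{-1}\int_{|x|>R}|f_\tau'|=2\tau.$$
Since $f_\tau(0)\le1/\tau$, the integral of $|\ell_\tau|$ over the cells meeting $[-R,R]$ is $O(\log(1/\tau))$. So $|\bar\ell|>\delta$ on only $O(\delta^{-2}\tau^{-1}\log(1/\tau))$ of these cells. Keep $\bar\ell$ on those and use zero elsewhere. The total squared error is at most $C\delta^2I_f(\tau)+o(1)$.

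(iii) If $I(f)<\infty$, then $2d/\tau\to(f'/f)g$ in $L^2$. By (2.5), a fixed step function close to $f'/f$ in $L^2(f)$ will do.

In the piecewise log-concave case, let $\varphi=(2/\tau)\min(d/g,1)$ on $\{g>0\}$, and $\varphi=0$ elsewhere. By (2.2), $\|\varphi g-2d/\tau\|=o(H/\tau)$. After a bounded number of intervals of length $\tau$ are removed, $\varphi$ has a bounded number of monotone pieces.

The removed intervals are negligible. Indeed, (2.1) gives $\|d(\cdot+i\tau)-d\|=o(H)$ for each integer $i$. Comparing an interval of length $\tau$ with $k$ disjoint translates shows that it carries at most $(1/k+o(1))H^2$ of $\int d^2$, for every fixed $k$.

Set $\varphi=0$ on these intervals. Elsewhere, round it towards zero to the values $0$ and $\pm\delta(1+\delta)^i$, $i\ge0$. This changes $\varphi$ by at most $\delta+\delta|\varphi|$ and leaves $O(\log(1/\tau))$ steps. Now apply (2.5). ∎

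## 3. An Estimator for the Score Function with Variable Windows

Let $G$ be any distribution, $G_\tau$ its convolution with the law of $\tau Y$, and $p$ the density of $G_\tau$. For a step function $\varphi$ put
$$A(G;\varphi)=\int\varphi p',\qquad B(G;\varphi)=\int\varphi^2p,$$
suppressing $\tau$ in the notation. Then
$$2A-B=I(G_\tau)-\int(\varphi-p'/p)^2p. \tag{3.1}$$
Let $\mathcal D_n$ consist of the pairs $(\tau,\varphi)$ with $\tau\in\{1,\frac12,\frac14,\dots\}$, $|\varphi|\le1/\tau$, and a number of steps $m$ satisfying
$$m\le n\tau^2/(\log n)^4. \tag{3.2}$$
In particular, $\tau\ge n^{-1/2}(\log n)^2$. For large $n$ define
$$V_n(G)=\max_{\mathcal D_n}(2A-B).$$

The maximum has an explicit form. Let $h=p\circ G_\tau^{-1}$, which is Lipschitz on $[0,1]$ with constant $1/\tau$. If the steps end at the quantiles of orders $0=y_0<\dots<y_m=1$, the best $\varphi$ takes the values
$$\frac{h(y_i)-h(y_{i-1})}{y_i-y_{i-1}},\qquad\text{and then}\qquad A=B=\sum_{i=1}^m\frac{(h(y_i)-h(y_{i-1}))^2}{y_i-y_{i-1}}. \tag{3.3}$$
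The sum extends continuously to coinciding $y_i$, so the maximum is attained. We break ties lexicographically in $(\tau,y_1,y_2,\dots)$.

By (3.3) and the Cauchy–Schwarz inequality,
$$A(G;\varphi)^2\le V_n(G)B(G;\varphi)\quad\text{on }\mathcal D_n. \tag{3.4}$$
Taking $\tau=1$ and $m=2$ shows that $\liminf V_n(G)>0$ for each fixed $G$.

Our score estimator is the maximizer for the empirical distribution $F_n$, and our information estimator is $V_n(F_n)$. Like the uniform-window estimator in Remark 3.2 of Csörgő and Révész (1986), (3.3) is a difference quotient of an estimated density-quantile function. Here the data choose the windows. For $m$ equal windows and $\tau=1/m$, condition (3.2) asks for slightly more than $n^{2/3}$ observations in each.

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities.

**Lemma A** (cf. Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). *There is an absolute constant $c$ such that, for every distribution $F$ on the line and $n\ge2$, the distribution $G=F_n$ satisfies*
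$$|\sqrt{G(E)}-\sqrt{F(E)}|\le c(\log n/n)^{1/2}\quad\text{for all intervals }E \tag{3.5}$$
*with probability at least $1-n^{-2}$.*

**Lemma 3.1.** *If (3.5) holds and $\rho_n=c(\log n)^{-3/2}$, then throughout $\mathcal D_n$*
$$|\sqrt{B(G;\varphi)}-\sqrt{B(F;\varphi)}|\le\rho_n,$$
$$|A(G;\varphi)-A(F;\varphi)|\le\rho_n\big(\sqrt{B(G;\varphi)}+\sqrt{B(F;\varphi)}\big).$$

*Proof.* If $\varphi=\sum_{i\le m}\varphi_i1_{E_i}$, then
$$B(G;\varphi)=E\sum_i\varphi_i^2G(E_i-\tau Y),\qquad A(G;\varphi)=-\frac1\tau E\Big\{\tanh(Y/2)\sum_i\varphi_iG(E_i-\tau Y)\Big\}.$$
Apply Minkowski's inequality to the first expression. In the second, write $G-F=(\sqrt G-\sqrt F)(\sqrt G+\sqrt F)$ and apply the Cauchy–Schwarz inequality. In both cases the resulting factor is $c(\log n/n)^{1/2}m^{1/2}/\tau\le\rho_n$. ∎

**Lemma 3.2.** *Fix any distribution $F$, and put $\varphi^s=\varphi(\cdot+s)$. Uniformly on $\mathcal D_n$ and in $|s|\le2(\log n/n)^{1/2}$,*
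$$B(F;\varphi^s)=(1+o(1))B(F;\varphi),$$
$$|A(F;\varphi^s)-A(F;\varphi)|\le o(1)\big(V_n(F)B(F;\varphi)\big)^{1/2}.$$

*Proof.* The first assertion follows from (2.3). For the second, write $B=B(F;\varphi)$, $V=V_n(F)$ and
$$A(s)=A(F;\varphi^s)=\int\varphi(x)f_\tau'(x-s)\,dx.$$
The set $\mathcal D_n$ is shift invariant. Hence (3.4) gives $|A(s)|\le(eVB)^{1/2}$ for real $|s|\le\tau$.

The function $K$ is analytic in $|\operatorname{Im}z|<\pi$, and $|K'(x+z)|\le CK(x)$ for real $x$ and complex $|z|\le2$. So $A(s)$ is analytic on the disc $|s|\le2\tau$, where $|A(s)|\le CB^{1/2}/\tau$. Its Taylor polynomial $P$ of degree $k=\lceil\log_2n\rceil$ therefore differs from it on $[-\tau,\tau]$ by at most
$$C2^{-k}B^{1/2}/\tau\le C(B/n)^{1/2}.$$
Bernstein's inequality for polynomials gives $|P'(s)|\le(2k/\tau)\max_{[-\tau,\tau]}|P|$ for $|s|\le\tau/2$. Since $V$ is bounded away from zero,
$$|A(s)-A(0)|\le C\big(|s|\tau^{-1}\log n+n^{-1/2}\big)(VB)^{1/2}.$$
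The bracket is $O((\log n)^{-1/2})$. ∎

**Theorem 3.1.** *For every distribution $F$ on the line, $V_n(F_n)/V_n(F)\to1$ a.s., and $V_n(F)\to I(F)\le\infty$.*

*Proof.* Apply Lemma 3.1 to the maximizer for $F$, at which $A=B=V_n(F)$. Under (3.5) we obtain
$$V_n(G)\ge V_n(F)-6\rho_nV_n(F)^{1/2}-3\rho_n^2.$$
The same holds with $F$ and $G$ interchanged. Lemma A and the Borel–Cantelli lemma give the first assertion.

By (3.1), $\liminf V_n(F)\ge I(F_\tau)$ for each fixed dyadic $\tau$, and $V_n(F)\le\sup_\tau I(F_\tau)$. Fisher information is convex and weakly lower semicontinuous (Huber, 1981, Sect. 4.4). Hence $I(F_\tau)\le I(F)$ and $I(F_\tau)\to I(F)$, which proves the second assertion. ∎

We now define the location estimator. Let $\nu=\lceil n/\log n\rceil$ and $s_\nu=(\log\nu/\nu)^{1/2}$. From $X_1,\dots,X_\nu$ compute the maximizer $(\hat\tau,\hat\varphi)\in\mathcal D_\nu$ and the root $\tilde\theta$ of $\sum_{i\le\nu}\arctan(X_i-u)=0$. Put
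$$\hat\psi(x)=\int\hat\varphi(x+\hat\tau y)K(y)\,dy,\qquad\psi(x)=\tfrac12\{\hat\psi(\tilde\theta+x)-\hat\psi(\tilde\theta-x)\},$$
$$\Psi(u)=\frac1{n-\nu}\sum_{i>\nu}\psi(X_i-u). \tag{3.6}$$
Let $\hat\theta_n$ be the zero of $\Psi$ in $[\tilde\theta-s_\nu,\tilde\theta+s_\nu]$ if there is exactly one, and let $\hat\theta_n=\tilde\theta$ otherwise.

**Theorem 3.2.** *Let $f$ be symmetric, satisfy (a), and have $D(f)<\infty$. For every $0<\beta<1/(2+D(f))$, every $\theta$ and every $z>0$,*
$$\liminf_{n\to\infty}P_{f,\theta}\big\{(nI_f(n^{-\beta}))^{1/2}|\hat\theta_n-\theta|\le z\big\}\ge2\Phi(z)-1. \tag{3.7}$$

*Proof.* By equivariance take $\theta=0$. Write $V=V_\nu(F)$, where $F$ has density $f$.

Choose a dyadic $\tau\in[n^{-\beta},2n^{-\beta})$. The set $\mathcal D_\nu$ permits $n^{1-2\beta-o(1)}$ steps at this $\tau$. For every fixed $\eta$ this eventually exceeds $m(\tau,\eta)$, since $1-2\beta>\beta D(f)$. Truncating an approximating step function at $\pm1/\tau$ can only improve it. By (3.1) and Lemma 2.2,
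$$V\ge(1-o(1))I_f(n^{-\beta}). \tag{3.8}$$

The function $\arctan$ is odd and bounded, with a positive derivative, so $\tilde\theta=O_P(\nu^{-1/2})$. Let $G_+$ and $G_-$ be the empirical distributions of $X_i$ and of $-X_i$, $i>\nu$. With probability tending to one, $|\tilde\theta|\le s_\nu/2$, and each of $F_\nu,G_+,G_-$ satisfies (3.5) with $\nu$ in place of $n$.

On this event, (3.3), Lemma 3.1 and the proof of Theorem 3.1 show that $A(F;\hat\varphi)$ and $B(F;\hat\varphi)$ are both $(1+o(1))V$. Differentiation of (3.6) gives
$$\Psi'(u)=\tfrac12\big\{A(G_+;\hat\varphi^{\tilde\theta-u})+A(G_-;\hat\varphi^{\tilde\theta+u})\big\}.$$
By Lemmas 3.1 and 3.2,
$$\Psi'(u)=(1+o(1))V\quad\text{uniformly in }|u-\tilde\theta|\le s_\nu. \tag{3.9}$$

Condition now on first $\nu$ observations for which the stated bounds on $\tilde\theta$ and $F_\nu$ hold. The variables $\psi(X_i)$, $i>\nu$, are independent. They have mean zero because $\psi$ is odd, and they are bounded by $1/\hat\tau=o(\sqrt n)$. By symmetry and Jensen's inequality, their variance is at most
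$$B(F;\hat\varphi^{\tilde\theta})=(1+o(1))V.$$
By Lindeberg's theorem, every limit law of $(n/V)^{1/2}\Psi(0)$ is therefore centred normal with variance at most one, whatever such conditioning values are chosen.

In particular, $\Psi(0)/V=o_P(s_\nu)$. By (3.9), the unique zero exists with probability tending to one, and
$$\hat\theta_n=-(1+o_P(1))\Psi(0)/V.$$
Together with (3.8), this proves (3.7). ∎

## 4. Densities whose Score Function Is Partly Hidden

Fix $0<D<\infty$ and a nondecreasing unbounded function $L\ge1$, slowly varying at infinity. We construct a random density having information
$$\lambda_j=L(2^j)-L(2^{j-1})=o(L(2^j))$$
at the scale $2^{-j}$, up to a factor $1+o(1)$. For $j\ge j_0$, where $j_0$ is sufficiently large, put
$$M_j=\lceil j^2L(2^j)\rceil,\qquad N_j=\lceil2^{jD}j^{-4}/M_j\rceil,\qquad b_j=2M_jN_j2^{-j}.$$
Then $M_j=2^{o(j)}$, $N_j=2^{jD+o(j)}$ and $b_j\sim2j^{-4}2^{j(D-1)}$.

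Let $w$ be a $C^\infty$ probability density with compact support in $(0,1)$, and fix $0<\kappa<2$. Define $h_j$ and $\delta_j\ge0$ by
$$h_j=\begin{cases}j^{-2},&D\le1,\\2^{-\kappa j}/b_j,&D>1,\end{cases}\qquad\quad 4N_j\delta_j^2\,2^j\|w\|^2/h_j=\lambda_j. \tag{4.1}$$
In both cases $\delta_j/h_j\to0$, and $\sum_jN_j\delta_j\le C\sum_j(h_jb_j)^{1/2}<\infty$.

On the positive half-line place an initial interval $[0,b]$. After it place, alternately, *block $j$*, of length $b_j$, and a *link* of length $j^{-2}$, for $j=j_0,j_0+1,\dots$. Block $j$ consists of $N_j$ cells of length $2M_j2^{-j}$. On such a cell $c$, with midpoint $x_c$, put
$$w_{c,i}(x)=w(2^j|x-x_c|-i+1)\quad(1\le i\le M_j),\qquad\bar w_c=M_j^{-1}\sum_iw_{c,i}.$$

Define a symmetric density $f_0$ as follows.

- On $[0,b]$ it equals $h_{j_0}$, and $b$ is chosen to make the total mass one.
- If $D>1$, it equals $h_j$ on block $j$.
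- If $D\le1$, it starts block $j$ at height $h_j$ and has derivative $-\delta_j2^j\bar w_c$ on each cell. Its fall over the block is $2N_j\delta_j=O(j^{-4})$, which is less than $h_j-h_{j+1}$.
- On each link, $\sqrt{f_0}$ joins its two end values along a rescaled copy of one fixed monotone $C^\infty$ profile, flat at both ends.

Block $j$ contributes $O(\lambda_j/M_j)=O(j^{-2})$ to $I(f_0)$, and the following link also contributes $O(j^{-2})$. Hence $I(f_0)<\infty$.

Let the variables $\xi_c$ be independent, with $\xi_c$ uniform on $\{1,\dots,M_j\}$ for $c$ in block $j$. On $c$ define $u_c$ by
$$u_c(x_c)=0,\qquad u_c'=-\delta_j2^j(w_{c,\xi_c}-\bar w_c),$$
and let $u_c=0$ elsewhere. This function vanishes near the ends of $c$, is odd about $x_c$, and satisfies $|u_c|\le\delta_j$. Thus
$$f(x)=f_0(x)+\sum_cu_c(|x|) \tag{4.2}$$
is a symmetric density. We denote its law by $\Pi$.

Every density (4.2) is absolutely continuous, with $\int|f'|$ bounded uniformly in $\xi$. It is positive and $C^\infty$ in the interior of its support, and $f=h_j(1+o(1))$ on block $j$.

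If $D\le1$, the support is compact, and $f$ is unimodal because $f'=-\delta_j2^jw_{c,\xi_c}\le0$ on each cell. If $D>1$, block $j$ and its link have mass $O(2^{-\kappa j})$ and lie within distance $C2^{j(D-1)}$ of the origin. The $r$-th absolute moment is then finite whenever
$$(D-1)r<\kappa. \tag{4.3}$$
From now on, each block includes its mirror image.

**Lemma 4.1.** *Every density (4.2) satisfies $I_f(t)\sim L(1/t)$ and $D(f)\le D$.*

*Proof.* Write $g=\sqrt{f_0}+\sum_jv_j$, with $v_j$ supported on block $j$. Direct differentiation and (4.1) give, uniformly in $\xi$,
$$4\|v_j'\|^2=(1+o(1))\lambda_j,\qquad\|v_j''\|^2\le C4^j\lambda_j,\qquad\sup|v_j|\int|v_j'|\le CN_j\delta_j^2/h_j\le C2^{-j}\lambda_j.$$
Let $2^{-k-1}<\tau\le2^{-k}$. For $j\le k$,
$$\|\tau^{-1}(v_j(\cdot+\tau)-v_j)-v_j'\|\le\tau\|v_j''\|\le C2^{j-k}\lambda_j^{1/2}.$$
For $j>k$,
$$\|\tau^{-1}(v_j(\cdot+\tau)-v_j)\|^2\le2\tau^{-1}\sup|v_j|\int|v_j'|\le C2^{k-j}\lambda_j.$$
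Slow variation gives $\sum_j2^{-|j-k|/2}\lambda_j^{1/2}=o(L(2^k)^{1/2})$. The difference quotient of $\sqrt{f_0}$ has bounded norm. Therefore
$$\Big\|d/\tau-\sum_{j\le k}v_j'\Big\|=o(L(2^k)^{1/2}). \tag{4.4}$$
The $v_j'$ have disjoint supports, so $I_f(\tau)\sim\sum_{j\le k}\lambda_j\sim L(1/\tau)$. In particular, (a) holds.

Let $\varphi_0$ be the odd function equal to $-\delta_j2^jw_{c,\xi_c}/h_j$ on the positive cells of the blocks $j\le k$, and zero outside these blocks. By (4.4), $\|\varphi_0g-2d/\tau\|^2=o(L(2^k))$.

In the definition of $\varphi_0$, replace $w$ by a step function on $(0,1)$ whose squared distance from $w$ is at most $\eta\|w\|^2$. The resulting step function $\varphi$ has $O(\sum_{j\le k}N_j)=2^{kD+o(k)}$ steps. It satisfies $|\varphi|\le C/\tau$ and
$$\|\varphi g-2d/\tau\|^2\le(\eta+o(1))L(2^k).$$
Now (2.5) gives $D(f)\le D$. ∎

Fix $1/(2+D)<\beta<1/2$, and put $k_n=\lfloor\beta\log_2n\rfloor$ and $\sigma_n^2=nL(n^\beta)$. Call the blocks $j>k_n$ *hidden*, and condition on the $\xi_c$ of all the other blocks. The estimates in the next two lemmas are uniform in these conditioned values.

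Averaging over the hidden variables, define
$$p_n(x_1,\dots,x_n)=E\prod_{i=1}^nf(x_i),\qquad S=\sum_{i=1}^n\partial_ip_n/p_n.$$
Let $\bar P_\theta$ have density $p_n(x_1-\theta,\dots,x_n-\theta)$.

**Lemma 4.2.** *Under $\bar P_0$, the variable $S/\sigma_n$ tends in law to $N(0,1)$ and has bounded second moments.*

*Proof.* If $X_i$ lies outside the hidden blocks, then $\partial_ip_n/p_n=(f'/f)(X_i)$, and $f$ is known there. The corresponding terms of $S$ are independent and centred. Those from outside all blocks have total variance $O(n)=o(\sigma_n^2)$. Those from the blocks $j\le k_n$ have total variance $(1+o(1))\sigma_n^2$, and each is bounded by $C2^{k_n}=o(\sigma_n)$. Lindeberg's theorem applies to their sum.

It remains to bound $\sum_iR_i$, where $R_i=(\partial_ip_n/p_n)1\{X_i\text{ lies in a hidden block}\}$. The density $p_n$ is even in each coordinate. So $R_i$ is odd in $x_i$ and even in the other coordinates, and
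$$E\Big(\sum_iR_i\Big)^2=nER_1^2.$$

Let $\bar f(x)=E(f(x)\mid X_2,\dots,X_n)$, the conditional density of $X_1$. Let $\pi_{c,i}=P(\xi_c=i\mid X_2,\dots,X_n)$. On a hidden cell of block $j$,
$$\bar f'-f_0'=-\delta_j2^j\sum_i(\pi_{c,i}-M_j^{-1})w_{c,i}.$$
The $w_{c,i}$ have disjoint supports. Hence, by (4.1),
$$ER_1^2=E\int_{\rm hidden}\frac{(\bar f')^2}{\bar f}\le C\int_{\rm hidden}\frac{(f_0')^2}{f_0}+C\sum_{j>k_n}\frac{\lambda_j}{N_j}\sum_{c\text{ in block }j}E\sum_i(\pi_{c,i}-M_j^{-1})^2. \tag{4.5}$$

By Pinsker's inequality, the last expectation is at most twice the mutual information between $\xi_c$ and $(X_2,\dots,X_n)$. The variables $\xi$ are independent, so conditioning on all of them except $\xi_c$ can only increase this information. It is therefore at most $n$ times the largest Kullback–Leibler divergence between two densities (4.2) that differ only in $\xi_c$. Bounding that divergence by the $\chi^2$-divergence, we obtain
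$$E\sum_i(\pi_{c,i}-M_j^{-1})^2\le Cn\frac{\delta_j^2M_j2^{-j}}{h_j}\le Cn\frac{\lambda_jM_j4^{-j}}{N_j}\le n2^{-j(2+D)+o(j)}.$$
Since $\beta(2+D)>1$, the sum in (4.5) tends to zero. The integral on its right side tends to zero because $I(f_0)<\infty$. Thus $E(\sum R_i)^2=o(n)$. ∎

**Lemma 4.3.** *For $z>0$ and $\Delta_n=z/\sigma_n$, uniformly in $u\in\mathbb R$ and Borel sets $E\subset\mathbb R^n$,*
$$|\bar P_{u-\Delta_n}(E)-\bar P_{u+\Delta_n}(E)|\le2\Phi(z)-1+o(1). \tag{4.6}$$

*Proof.* By Lemma 4.2, $S/\sigma_n$ can be coupled with a standard normal variable $Z$ so that their $L^1$ distance is at most $\varepsilon_n$, where $0<\varepsilon_n\to0$. The integral of $Z$ over an event of probability $v$ is at most $\Phi'(\Phi^{-1}(v))$ in absolute value.

The function $v(\theta)=\bar P_\theta(E)$ is absolutely continuous, since $\int|f'|$ is uniformly bounded. Its derivative is
$$v'(\theta)=-\int_ES(x_1-\theta,\dots,x_n-\theta)\,d\bar P_\theta.$$
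The law of the integrand under $\bar P_\theta$ does not depend on $\theta$. Hence $|v'|\le\sigma_n\{\Phi'(\Phi^{-1}(v))+\varepsilon_n\}$, and so
$$\Big|\int_{v(u-\Delta_n)}^{v(u+\Delta_n)}\frac{dy}{\Phi'(\Phi^{-1}(y))+\varepsilon_n}\Big|\le2z.$$
Among intervals of a given length, the one centred at $1/2$ gives the smallest integral. With zero in place of $\varepsilon_n$, the centred interval with integral $2z$ has length $2\Phi(z)-1$. Letting $\varepsilon_n\to0$ proves (4.6). ∎

**Theorem 4.1.** *Let $L$, $D$ and $\Pi$ be as above. Let $T_n$ be any sequence of estimators, and let $\beta>1/(2+D)$ and $z>0$. Then, for almost every $(f,\theta)$ with respect to the product of $\Pi$ and Lebesgue measure,*
$$\liminf_{n\to\infty}P_{f,\theta}\big\{(nL(n^\beta))^{1/2}|T_n-\theta|\le z\big\}\le2\Phi(z)-1. \tag{4.7}$$
*The same holds along any subsequence of sample sizes fixed in advance.*

*Proof.* Decreasing $\beta$ enlarges the event, so we may assume $\beta<1/2$. By continuity of $\Phi$, it is enough to treat the event $\theta-\Delta_n<T_n\le\theta+\Delta_n$.

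For a bounded interval $\Theta$, a change of variables and Lemma 4.3 give
$$\begin{aligned}\int_\Theta\bar P_\theta\{\theta-\Delta_n<T_n\le\theta+\Delta_n\}\,d\theta&\le\int_\Theta\big(\bar P_{u-\Delta_n}\{T_n\le u\}-\bar P_{u+\Delta_n}\{T_n\le u\}\big)du+2\Delta_n\\&\le|\Theta|(2\Phi(z)-1)+o(1).\end{aligned}$$

Let $\Gamma$ be an event determined by finitely many $\xi_c$. For large $n$ none of these is hidden, so we may integrate the last bound over $\Gamma$. By Fatou's lemma, along any subsequence, the integral over $\Gamma\times\Theta$ of the lower limit of the probabilities is at most $\Pi(\Gamma)|\Theta|(2\Phi(z)-1)$. Such rectangles form a semiring generating the product $\sigma$-field, and the assertion follows. ∎

## 5. The Exact Efficiency of Adaptation

For a class $\mathcal F$ of symmetric densities satisfying (a), put
$$e^*(\mathcal F)=\sup_T\ \inf_{f\in\mathcal F,\ \theta\in\mathbb R}e(T;f,\theta).$$
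Let $\mathcal S_\gamma$ be the class of symmetric densities satisfying (b$_\gamma$).

**Consequence 5.1.** *The bound (1.6) holds for every $f\in\mathcal S_\gamma$ with $D(f)<\infty$. For every $\gamma\ge0$ and $0<D<\infty$,*
$$e^*\big(\{f\in\mathcal S_\gamma:D(f)\le D\}\big)=\Big(\frac2{2+D}\Big)^\gamma. \tag{5.1}$$

*Proof.* The convergence in (b$_\gamma$) is locally uniform in $c$, and $t_n=n^{-1/2+o(1)}$. Therefore
$$nt_n^2I_f(n^{-\beta})=I_f(n^{-\beta})/I_f(t_n)\to(2\beta)^\gamma. \tag{5.2}$$
Letting $\beta\uparrow1/(2+D(f))$ in Theorem 3.2 gives (1.6).

For the opposite inequality take, for large $x$, $L(x)=(\log x)^\gamma$ if $\gamma>0$ and $L(x)=\log\log x$ if $\gamma=0$. By Lemma 4.1, the densities (4.2) belong to the class in (5.1). Apply Theorem 4.1 and (5.2) for all rational $z>0$ and $\beta>1/(2+D)$. For every $T$, this gives $e(T;f,\theta)\le(2/(2+D))^\gamma$ at almost every $(f,\theta)$. ∎

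**Consequence 5.2.** *Let $\gamma\ge0$.*

(i) *The estimator $\hat\theta$ has efficiency at least one at every piecewise log-concave $f\in\mathcal S_\gamma$, and at every symmetric $f$ with $I(f)<\infty$.*

(ii) *For the unimodal members of $\mathcal S_\gamma$, $e^*=(2/3)^\gamma$. The same holds for its compactly supported members.*

(iii) *For the members of $\mathcal S_\gamma$ with a finite absolute moment of order $r>0$, $e^*=(2r/(3r+2))^\gamma$.*

(iv) *If $\gamma>0$, then $e^*(\mathcal S_\gamma)=0$.*

*The single estimator $\hat\theta$ attains all the values in (ii) and (iii).*

*Proof.* The guarantees follow from (1.6) and Lemma 2.3. For the converses, use the densities (4.2) as in the preceding proof. In (ii) take $D=1$. In (iii) let $D\uparrow1+2/r$, choosing $\kappa$ to satisfy (4.3). In (iv) let $D\to\infty$. ∎

The last consequence does not assume (b$_\gamma$).

**Consequence 5.3.** *Let $L\ge1$ be nondecreasing, unbounded and slowly varying. Consider the symmetric unimodal densities with $I_f(t)\sim L(1/t)$. An estimator with efficiency at least one at all these densities and all $\theta$ exists if and only if*
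$$L(x^2)/L(x)\to1\quad\text{as }x\to\infty. \tag{5.3}$$

*Proof.* By monotonicity, (5.3) implies (b$_0$), and then $\hat\theta$ has the required property.

Suppose that (5.3) fails. Then $L(n^{1/2})/L(n^{2/5})$ does not tend to one. Otherwise we would have $L(x^{5/4})\sim L(x)$, and iteration would give (5.3). So this ratio exceeds some $1+\eta>1$ along a subsequence.

Since $t_n\le n^{-1/2}$ eventually, along that subsequence
$$nt_n^2L(n^{2/5})\le(1+o(1))/(1+\eta).$$
Apply Theorem 4.1 with $D=1$, $\beta=2/5$ and $(1+\eta)^{-1/2}<z<1$. Every estimator then has efficiency at most $z^2<1$ at some $(f,\theta)$ of the class. ∎

*Remark 5.1.* Under (b$_\gamma$), efficiency one is attainable when $f$ is known, so the losses above are due to ignorance of $f$. To see this, take $\tau=n^{-1/2}\exp(\sqrt{\log n})$ and $\psi(x)=E\ell_\tau(x+\tau Y)$, and use
$$\tilde\theta-\frac1{(n-\nu)I(f_\tau)}\sum_{i>\nu}\psi(X_i-\tilde\theta).$$
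By (2.3) and (2.4), its conditional bias is $O((\tilde\theta-\theta)^2/\tau)$. This is $o_P(t_n)$, because $I_f(t)$ grows at most like a power of $\log(1/t)$. Its conditional variance is at most $(1+o_P(1))/(nI(f_\tau))$, and $nI(f_\tau)\sim t_n^{-2}$. Lindeberg's theorem applies because $|\psi|\le1/\tau$.

*Remark 5.2.* The equality (5.1) concerns classes. We do not claim that $D(f)$ determines the efficiency of $\hat\theta$ at each individual density. Outside (b$_\gamma$), Theorems 3.2 and 4.1 identify the critical exponent $1/(2+D)$, but need not give an exact constant.

*Remark 5.3.* Several of the devices used here are borrowed. The criterion (3.1) is the integration-by-parts criterion of Cox (1985), applied to a smoothed distribution. Logistic smoothing is customary in adaptive estimation (cf. Schick, 1987). The differential inequality in Lemma 4.3 is the idea behind the spread inequality of Klaassen (1984). Staircases with unknown steps occur in the lower bound of Compton and Valiant (2025), where the mixture is made indistinguishable from a fixed density. Here we bound the score of the mixture instead, and this yields the exact constant.

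Theorem 3.1 is a version, free of regularity conditions, of the strong consistency of Fisher information estimators studied by Csörgő and Révész (1986). The possibility of such an estimator is already implicit in Donoho (1988). Ritov and Bickel (1990) showed, in other models, that semiparametric information bounds may be unattainable.
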